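# A square-root law for the information retained by homogeneous spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Population models replace a homogeneous spiking neuronal network (SNN) by a few variables. We ask how many bits such a reduction needs for one excitatory and one inhibitory population of all-to-all coupled, conductance-based, leaky integrate-and-fire neurons. Let $s$ be the variance of the external noise per unit of depolarizing drive. First, for arbitrarily small $s$ we construct a network with $\exp(c\,s^{-1/2}\log^{-8}(1/s))$ distinct population rhythms. It needs tuned parameters and a size $N$ at least polynomial in $1/s$. It then sustains each rhythm for a time exponential in $N$, under Poisson or diffusive input. Second, consider any such network with diffusive input and a refractory period that is short compared with the mean charging time. After an initial period of at least one charging time, its entire output can be sampled to small total variation error from shared randomness and $s^{-1/2}$ bits, up to factors logarithmic in $N$ and in the parameters. For diffusive input, the worst-case size of a reduction is therefore $s^{-1/2}$ up to logarithms.

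## Highlights

- A tuned E/I pair with weak noise and no structure in its connectivity can store a long binary word as a pattern of short and long beats.
- The noise rewrites the stored word, so the memory survives as $N\to\infty$ at a fixed noise level.
- For diffusive input and short refractory periods, no homogeneous all-to-all E/I pair retains more information, up to logarithmic factors.

## 1 Introduction

Much of theoretical neuroscience assumes that a large population of identical, noisy neurons has a small description. Rate equations [3], Fokker–Planck equations [4], exact neural mass models [5] and refractory density methods [6] are different forms of this idea. Chang, Li, Wang, Tao and Xiao [1] judge a reduction by the information it loses. They count the neurons in 5–20 voltage bins and obtain differential equations (dsODEs). In simulations, these reproduce the attractors and multi-beat rhythms [2] of finite excitatory–inhibitory (E/I) networks.

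This raises a question about the network itself: how much information must *any* reduction keep? The answer is unclear in both directions. Noise-free populations can split into clusters in many ways [7, 8]. However, independent noise moves neurons between clusters and tends to equalize them [9], so one might expect few population states to survive. On the other hand, a finite network has a variable for every neuron, and recurrent coupling may amplify small differences between states.

In this study, we determine the answer up to logarithmic factors. It is set by the noise level $s$. For a purely feedforward drive, $1/s$ is the number of external kicks between reset and threshold.

Theorem 1 constructs, for small $s$ and polynomially large $N$, a tuned E/I pair that stores about $s^{-1/2}$ bits in its rhythm. It holds for Poisson and for diffusive input. Theorem 2 shows that about $s^{-1/2}$ bits suffice to sample the later output when the input is diffusive and the refractory period is short. It assumes neither weak coupling nor asynchrony, and the predicted time interval is infinite. Both theorems concern all-to-all coupling.

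Section 2 describes the model and states the results. Sections 3 and 4 prove them. Section 5 compares them with previous work, and Section 6 discusses their scope. Two probabilistic lemmas are proved in the Appendix.

## 2 Homogeneous networks and their reductions

### 2.1 Leaky integrate-and-fire networks

Population $Q\in\{E,I\}$ has $N_Q$ neurons. The reversal potentials are $a=14/3$ and $b=-2/3$. The voltage of a type-$Q$ neuron obeys

$$
dV=\big[\mu_Q-\gamma_QV+g^{QE}(a-V)+g^{QI}(b-V)\big]dt+dM. \tag{1}
$$

When $V\ge1$ the neuron fires. It is then refractory for a time $\tau_r>0$, and *restarts* from $0$. A neuron that is not refractory is *in flight*.

The noises $M$ are independent between neurons and have variance $\sigma_Q^2=s_Q\mu_Q$ per unit time, where $0<s_Q\le1$. They are of one of two kinds:

- **Poisson input:** $\mu_Qt+M_t$ is $s_Q$ times a Poisson process of rate $\mu_Q/s_Q$.
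- **Diffusive input:** $M$ is $\sigma_Q$ times a standard Brownian motion.

The *record* is the pair of measures $(n^E,n^I)$ on the time axis that gives mass $1/N_R$ to each type-$R$ spike. The conductances are

$$
g^{QR}=J^{QR}H^R,\qquad H^R(t)=\int_{(-\infty,t]}\tau_R^{-1}e^{-(t-r)/\tau_R}\,n^R(dr),\qquad J^{QR}\ge0 .
$$

With Poisson input, this is the network of [1] with instantaneous external kicks and all projection probabilities equal to one. We keep self-connections.

Two facts hold whatever the conductances are. First, suppose a neuron is in flight from $u$ to $t$. Let $\bar V$ solve (1) from the same initial value, with the same conductances but without $M$. Variation of constants and integration by parts give

$$
V_t-\bar V_t=p_u(M_t-M_u)+\int_u^t(M_t-M_r)\,dp_r,\qquad p_r=e^{-\int_r^t(\gamma_Q+g^{QE}+g^{QI})}. \tag{2}
$$

The right side is a weighted average of increments of $M$.

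Second, the drift is at least $\mu_Q$ whenever $V<b$. So a neuron that starts above $b$ satisfies

$$
V_t\ge b-Z_t,\qquad Z_t=\sup_{r\le t}\,[M_r-M_t-\mu_Q(t-r)],\qquad \mathbb P(Z_t>y)\le e^{-2y/s_Q}. \tag{3}
$$

For Poisson input, $Z=0$.

### 2.2 Preparations and reductions

A *preparation* consists of voltages in $[b,1)$ at a time $-T_0\le0$ and a prescribed record on $(-\infty,0)$. Like a real record, the prescribed one gives each population mass at most one in every half-open interval of length $\tau_r$. Before time $0$, the conductances come from the prescribed record alone. From time $0$ on, the network's own spikes are added to the record, and the network runs autonomously.

Fix $T>0$ and a class of preparations. The *output* is the record on $[T,\infty)$.

**Definition.** A *reduction with $\beta$ bits and error $\varepsilon$* consists of:

- a random list of at most $2^\beta$ outputs, whose law does not depend on the preparation;
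- for each preparation, a randomized rule that inspects the list and selects an entry, whose law is within $\varepsilon$ in total variation of the true output law.

Let $\mathsf B_\varepsilon$ be the infimum of such $\beta$.

This covers every deterministic or stochastic reduced model with at most $2^\beta$ initial states. The list then holds one run from each state.

### 2.3 Main results

Let $d$ be even. A word $w\in\{0,1\}^{\mathbb Z/d}$ is *admissible* if it has $d/2$ ones and no three cyclically consecutive zeros. Every concatenation of the blocks 01 and 10 is admissible, so such words can encode any $d/2$ bits.

We call the multiples of $d$ *markers*. The *beat sequence* of $w$ is

$$
x_{rd}=1,\qquad x_{rd+j}=w_{j-r}\qquad(r\in\mathbb Z,\ 1\le j<d). \tag{4}
$$

Put $D=\log(14/11)$ and $\ell=\log(8/7)/D\approx0.554$.

**Theorem 1 (storage).** *There is an absolute constant $C$ such that the following holds for all large even $d$. Take the parameters of Table 1, either kind of input, and $N=\min(N_E,N_I)\ge d^{C+1}$. For every admissible $w$ there is a prescribed record with the following property.*

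*Start from any voltages in $[b,1)$ at time $-30d^2$. With probability at least $1-e^{-N/d^C}$, there are times $-\tau_r=t_0<t_1<\cdots$ such that, for $1\le n\le e^{N/d^C}$,*

$$
|t_n-t_{n-1}-1-\ell x_{n-1}|\le \tfrac1d,\qquad n^E[t_n,t_n+\tau_E]\ge1-\tfrac1d,\qquad n^E(t_{n-1}+\tau_E,t_n)\le\tfrac1d .
$$

Thus the E population fires in bursts whose intervals spell out $w$. The parameters depend on neither $w$ nor $N$.

**Theorem 2 (compression).** *Assume diffusive input and let $0<\varepsilon\le1/4$. For $Q=E,I$, let $\alpha_Q$ satisfy $\alpha_QT\ge1$ and $\alpha_Q\tau_r\le\varepsilon/240$. Consider any class of preparations for which*

$$
\frac1T\,\mathbb E\int_0^T(\mu_Q+a\,g^{QE})\,dt\le\alpha_Q. \tag{5}
$$

*Put $s=\min_Q\sigma_Q^2/\alpha_Q$. Let $\Lambda\ge2$ bound $\gamma_Q,J^{QR},\alpha_Q,\tau_E,\tau_I$ and the reciprocals of $s_Q,\mu_Q,\tau_E,\tau_I,\tau_r$. Then*

$$
\mathsf B_\varepsilon\le C_\varepsilon\,s^{-1/2}\log^4\!\big(\Lambda(N_E+N_I)\big),
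$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

**Corollary 3 (square-root law).** *Fix $0<\varepsilon\le1/4$ and let $d$ be large. Take the network and the preparations of Theorem 1, with diffusive input, $N_E=N_I=N$ and $d\le T\le\frac12e^{N/d^C}$. Then Theorem 2 applies with $s=d^{-2}(\log d)^{-16}$, and*

$$
\frac{s^{-1/2}}{3\log^8(1/s)}\le\mathsf B_\varepsilon\le C'_\varepsilon\,s^{-1/2}\log^4N .
$$

*The lower bound also holds for Poisson input.*

### 2.4 Parameters

Write $L=\log d$ and

$$
\xi=\frac1{dL^7},\qquad \omega=\frac{10}{dL^5},\qquad \rho=\frac1{dL^2},\qquad z=\frac1{dL^{3/2}},\qquad \zeta=\frac1{dL},\qquad\gamma=\frac{D}{200d}.
$$

Define $\delta$ by

$$
d(\delta+\gamma)+\gamma\ell d/2=D+z. \tag{6}
$$

Let $\kappa\ge2$ be the absolute constant of Lemma 4 below, and put $\theta=d^{-\kappa}$ and $\eta=\theta d^{-10}$.

**Table 1.** Parameters for Theorem 1.

| Group | Values |
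|---|---|
| Coupling | $J^{EE}=0,\quad J^{IE}=J^{II}=\delta,\quad J^{EI}=d^{\kappa+5}$ |
| Leak | $\gamma_E=D,\quad\gamma_I=\gamma$ |
| Time scales | $\tau_E=d^{-1}L^{-6},\quad\tau_I=d^{-1}L^{-3},\quad\tau_r=2\rho$ |
| External input | $\mu_Q=a\gamma_Q,\quad s_E=d^{-2}L^{-16},\quad s_I=d^{-2}L^{-4}$ |

For large $d$,

$$
\xi\ll\tau_E\ll\omega\ll\tau_I\ll\rho\ll z\ll\zeta\ll\gamma,\qquad 190\gamma\le\delta\le200\gamma .
$$

## 3 A pair of E/I populations stores a binary word

In this section $d$ is large and all implied constants are absolute.

### 3.1 The mechanism

The E population is a clock. It takes time $1$ to climb from $0$ to threshold. If an appreciable group of I neurons responds to a burst, the E neurons are shunted to $b$. This resynchronizes them and lengthens the next interval to $1+\ell$.

Most I neurons belong to one *pool*, which fires at the markers. The others form small *packets*, one for each letter 1. A packet feels the pool's inhibition and therefore fires only every $d+1$ beats. The pool escapes that inhibition because it is refractory. So at each marker the pool catches up with the oldest letter and absorbs it.

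The absorbed letter is the only one that was not played in the preceding $d$ beats. Since $w$ has $d/2$ ones, the duration of these beats reveals it. If it is a 1, the pool crosses threshold by a small margin, and noise leaves a new packet behind. Every packet is thus rebuilt periodically, and losses cannot accumulate.

### 3.2 Three conditions on the external input

The following conditions involve only a neuron's own noise, so they are independent between neurons. For an integer $k$, put $\mathcal I_k=[k-20d^2,k+10]$. Also put $T_d=d(1+\ell/2)$.

- A neuron is **tame at $k$** if, within $\mathcal I_k$, we have $Z\le1/3$ and $|M_t-M_r|\le\xi$ whenever $|t-r|\le10$. For an I neuron we also require $|M_t-M_r|\le\zeta$ whenever $|t-r|\le10d$.
- An I neuron is **calm** on an interval if, within it, $|M_t-M_r|\le z$ whenever $|t-r|\le2d$.
- An I neuron is **slow at $k$** if it is calm on $[k-20d^2,k]$ and

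$$
M_{k+T_d}-M_k\le-8z,\qquad M_{k+T_d}-M_r\le z\quad\text{for } k\le r\le k+T_d. \tag{7}
$$

**Lemma 4.** *There is an absolute constant $\kappa\ge2$ such that, for each integer $k\ge-2d^2$, the following event $\mathcal G_k$ has probability at least $1-4e^{-\eta N}$:*

1. *In each population, at most a fraction $\eta$ of the neurons are not tame at $k$.*
2. *At most a fraction $d^{-3}$ of the I neurons are not calm on $\mathcal I_k$.*
3. *At least a fraction $2\theta$ of the I neurons are slow at $k$.*

The proof is in Appendix A1. On these events, the remaining argument is deterministic.

### 3.3 Correct records

Fix an admissible $w$. Given beat times $t_m$, define the *window* $W_m=[t_m,t_m+\tau_r)$ and the *gap* $\Gamma_m=[t_m+\tau_r,t_{m+1})$. Each population has mass at most one in a window. Beat $m$ is *correct* if the following hold.

- **(R1)** $|t_m-t_{m-1}-1-\ell x_{m-1}|\le C_0\rho$.
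- **(R2)** $n^E(\Gamma_{m-1})\le d^2\eta$, $\ n^I(\Gamma_{m-1})\le d^2\eta$, and $n^E[t_m,t_m+\tau_E]\ge1-\eta$.
- **(R3)** The mass $n^I(W_m)$ is at most $\eta$ if $x_m=0$, and at most $d^{-2}$ if $m$ is not a marker. The mass $n^I[t_m,t_m+\omega]$ is at least $\theta$ if $x_m=1$, and at least $1-d^{-2}$ if $m$ is a marker.

The absolute constant $C_0$ is fixed in Section 3.5.

An *ideal* beat has the exact interval in (R1) and consists of atoms at $t_m$. Its E atom has mass $1$. Its I atom has mass $1$ at a marker and $d^{-2}x_m$ otherwise. The prescribed record in Theorem 1 consists of ideal beats $m\le0$, with $t_0=-\tau_r$.

Define the cumulative inputs to I neurons by

$$
A(u,t)=\int_u^t(\gamma+g^{IE}),\qquad G(u,t)=\int_u^tg^{II}.
$$

Note that $e^{-\omega/\tau_E}=d^{-10}$, $e^{-\rho/\tau_I}=d^{-1}$ and $\delta\omega/\tau_I=O(\rho)$. If all beats are correct, it follows that

$$
A(t_m,t_m+\omega)=\delta+O(\delta\rho),\qquad A(t_m+\omega,t)=\gamma(t-t_m)+O(\delta\rho) \tag{8}
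$$

for $t_m+\omega\le t\le t_{m+1}$. At a marker,

$$
G(t_m,t_m+\omega)=O(\rho),\qquad G(t_m,t_m+\tau_r)=\delta+O(\rho),\qquad G(t_m+\tau_r,t_{m+1})=O(\rho). \tag{9}
$$

At any other beat, $G(t_m,t_{m+1})=O(\delta d^{-2})$.

By (4), any $d$ consecutive beats contain one marker and all letters of $w$ but one. Hence

$$
\sum_{i=m}^{m+d-1}x_i=\frac d2+e_m,\qquad e_m\in\{0,1\}.
$$

For a marker $m=rd$, the missing letter is $w_{-r}$. Therefore

$$
x_{m+j(d+1)}=w_{-r}=1-e_m\qquad(1\le j<d). \tag{10}
$$

Summing (8) and using (R1) and (6), we obtain, for every $m$,

$$
A(t_m+\omega,t_{m+d}+\omega)=D+z+\gamma\ell e_m+O(\rho). \tag{11}
$$

### 3.4 Itineraries of the inhibitory neurons

In this subsection all beats are correct. We follow, during $\mathcal I_k$, an I neuron that is tame at $k$.

Suppose it restarts at time $u$. Define its *deficit* by $Y_t=\log\frac{a-\bar V_t}{a-1}$. Since $\mu_I=a\gamma$,

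$$
Y_t=D-A(u,t)+\int_u^t\frac{\bar V-b}{a-\bar V}\,dG,\qquad \bar V_t-1=\tfrac{11}{3}\,(1-e^{Y_t}). \tag{12}
$$

By (2), $|V-\bar V|\le\zeta$ on flights of length at most $10d$, which covers all flights below. So the neuron cannot fire while $Y>\zeta$, and it must have fired before $Y<-\zeta$.

During the flight, $-O(\delta)\le\bar V\le1+\zeta$. The integrand in (12) therefore lies between $1/7-o(1)$ and $5/11+o(1)$. So the full inhibition of a marker, which we call a *hit*, raises $Y$ by an amount in $[0.14\delta,0.46\delta]$. All other beats of the flight together raise it by $O(\rho)$. Equations (8) and (9) give two rules.

**Rule 1.** If $Y_{t_n}\le0.95\delta$, the neuron fires by time $t_n+\omega$.

**Rule 2.** Suppose $n$ is a marker, and the neuron is in flight at $t_n$ and does not fire in $W_n$. Then $Y\ge0.1\delta$ on $\Gamma_n$.

For Rule 2, note that $Y_{t_n+\omega}\ge-\zeta$. The hit follows, and $A$ grows by less than $0.01\delta$ before $t_{n+1}$.

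**Lemma 5.** *The neuron fires in the window of a marker at some time in $[k-20d^2,k-15d^2]$. From then until time $k+10$ it fires only in windows. After a spike in $W_m$ during this period, the following hold.*

*(a) The next spike is in $W_{m+d+1}$ if $m$ is not a marker. If $m$ is a marker, it is in $W_{m+d}$ or $W_{m+d+1}$.*

*(b) During the flight, $Y\ge0.1\delta$ on all gaps.*

*(c) For $m<n\le m+d$ we have $Y_{t_n}\ge1.1\delta$, unless $n=m+d$ is a marker. If the flight lasts until $t_{m+d+1}$, then $Y_{t_{m+d+1}}\le0.95\delta$.*

*Proof.* Consider any restart $u\in W_m\cup\Gamma_m$. Put $f=\min\{1,A(u,t_m+\omega)/\delta\}$ if $u<t_m+\omega$, and $f=0$ otherwise. Equations (8) and (11) and the bound $\gamma\le\delta/190$ give

$$
A(u,t)\le D+(j-d+f+0.02)\delta\qquad\text{for }t\le t_{m+j+1},\ 0\le j\le d. \tag{13}
$$

They also give $A(u,t_{m+d+1})\ge D-0.02\delta$. At most two hits occur before $t_{m+d+1}$, so $Y_{t_{m+d+1}}\le0.95\delta$ if the flight lasts that long. By Rule 1, the flight ends by time $t_{m+d+1}+\omega$. We distinguish three cases.

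*(i) $m$ is not a marker and $u\in\Gamma_m$.* Here $f=0$, so $Y\ge0.98\delta$ up to $t_{m+d}$. There is a marker in $(m,m+d-1]$, and its hit is complete by $t_{m+d}$. Hence $Y_{t_{m+d}}\ge1.12\delta$, and $Y\ge0.12\delta$ up to $t_{m+d+1}$. The next spike is in $W_{m+d+1}$.

*(ii) $m$ is a marker.* If $u\ge t_m+\omega$, then $f=0$. Otherwise the neuron receives the hit of beat $m$. In both cases $Y\ge0.12\delta$ up to $t_{m+d}$. By Rule 2, the next spike is in $W_{m+d}$ or $W_{m+d+1}$.

*(iii) $m$ is not a marker and $u\in W_m$.* Here $Y\ge0.98\delta$ up to $t_{m+d-1}$. On $\Gamma_{m+d-1}$ a hit is complete, so $Y\ge0.12\delta$ there. The next spike is in a window or in $\Gamma_{m+d}$.

A spike in $W_m$ leads to a restart in $\Gamma_m$. So cases (i) and (ii), together with (13), prove (a)–(c).

It remains to show that the neuron reaches a marker. At the start of $\mathcal I_k$ it is refractory or has $V\ge-1$, so its initial deficit is at most $\log(17/11)<2D$. Over $3d$ beats, $A$ grows by at least $2.9D$, while inhibition adds only $O(\delta)$. So the neuron fires within $3d$ beats.

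A spike in $\Gamma_j$ leads to a restart in $\Gamma_j$ or $W_{j+1}$. By (i)–(iii), either the next spike is in a window, or it is in $\Gamma_{j+d+1}$ and $j+1$ is not a marker. The residue of $j$ modulo $d$ increases by one each time. So at most $d$ successive spikes lie in gaps.

Once the neuron fires in a window, (a) increases the residue by one per spike until it is zero. In total this takes at most $3d+2d(d+2)\le3d^2$ beats, and each beat is shorter than $1.6$. ∎

**Lemma 6.** *Suppose the neuron fires in $W_m$, where $m$ is a marker and $[t_m,t_{m+d}+3]\subset\mathcal I_k$.*

*(a) If $e_m=1$, or if the neuron is calm during its next flight, it fires in $[t_{m+d},t_{m+d}+\omega]$.*

*(b) If $e_m=0$ and the neuron is slow at $k_m=\lceil t_m\rceil+1$, it does not fire in $W_{m+d}$.*

*Proof.* The restart $u$ lies in $[t_m+\tau_r,t_m+2\tau_r]$, after the hit of beat $m$.

(a) Suppose the neuron has not fired by $t_{m+d}+\omega$. By (9), (11) and (12), its deficit at that time is $-z-\gamma\ell e_m+O(\rho)$. If $e_m=1$, this is below $-\zeta$, which is impossible. In any case $\bar V-1\ge3z$. This is impossible for a calm neuron, because then $|V-\bar V|\le z$.

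(b) Suppose the neuron fires at $t\in W_{m+d}$. Then $Y_t\ge-z-O(\rho)$, so $\bar V_t-1\le4z$. Since $e_m=0$, we have $t_{m+d}-t_m=T_d+o(1)$. Hence $u$ and $t$ are within $3$ of $k_m$ and $k_m+T_d$, respectively.

Tameness and (7) give $M_t-M_u\le-8z+2\xi$, and $M_t-M_r\le z+2\xi$ for $u\le r\le t$. In (2), $p_u=e^{-D-O(\delta)}>3/4$. Thus $V_t-\bar V_t<-5z$, so $V_t<1$. This is a contradiction. ∎

### 3.5 The network produces the next beat

**Proposition 7.** *Let $n\ge0$. Suppose all beats $m\le n$ are correct, and $\mathcal G_j$ holds for all integers $-2d^2\le j\le t_n+2$. Then $t_{n+1}$ can be chosen so that beat $n+1$ is correct.*

*Proof.* Here "tame" means tame at $k=\lfloor t_n\rfloor$. During $[t_n,t_n+3]$, the other neurons of either population contribute mass at most $\eta(1+3/\tau_r)\le d^2\eta$.

A record that is correct so far can be continued by ideal beats. Voltages depend only on earlier input, so Lemmas 5 and 6 apply to the actual neurons up to the present time.

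Let $t'$ and $t''$ be the first times in $[t_n+\tau_r,\infty)$ at which a tame E neuron and a tame I neuron fire, respectively. Put $t^\sharp=\min(t'',t_n+3)$.

**Step 1: the I neurons wait for the E neurons.** By Lemma 5(b), at time $t_n+\tau_r$ every tame I neuron is refractory or has deficit at least $0.1\delta$. For $t\le\min(t'+\tau_E,t_n+3)$,

$$
A(t_n+\tau_r,t)\le3\gamma+o(\delta)+\delta\,(t-t')_+/\tau_E .
$$

Inhibition only raises the deficit. Hence

$$
t''>\min(t'+\tau_E/20,\ t_n+3). \tag{14}
$$

**Step 2: the E neurons fire together.** Let $m\le n$ be the last beat with $x_m=1$. Then $m\ge0$, and $n-m\le2$ by admissibility. By (R3), for $1\le j\le4$,

$$
\int_{t_m+j\rho}^{t_m+(j+1)\rho}g^{EI}\ \ge\ J^{EI}\theta\,(d^{-j}-d^{-j-1})\ \ge\ d/2. \tag{15}
$$

Take a tame E neuron. If it is in flight throughout $[t_m+\rho,t_m+2\rho)$, then (15) makes its voltage negative at $t_m+2\rho$. Otherwise it restarts from $0$ at some time in $[t_m+\rho,t_m+4\rho]$. From a nonpositive voltage it needs more than $1/2$ time unit to fire. So it does not fire in $[t_m+\tau_r,t_m+1/2]$, and it is in flight from $t_m+4\rho$ on.

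Let $v$ be the noise-free solution started from $b$ at time $t_m+4\rho$. By (2) and (15) with $j=4$, all tame E neurons are within $O(\xi)$ of $v$ at time $t^*=t_m+(\kappa+12)\rho$. Moreover, $v(t^*)=b+O(\rho)$.

Spikes before $t_m+\tau_r$ contribute $O(d^{-5})$ to the integral of $g^{EI}$ over $[t^*,t^\sharp]$. Later I spikes before $t^\sharp$ have mass at most $5d^2\eta$, so they contribute $O(d^{-3})$. Up to $t^\sharp$, the tame E neurons therefore follow $\dot V=D(a-V)$ with error $O(\xi)$.

This flow reaches $1$ with speed bounded below. It takes time $1$ from $0$, and time $1+\ell$ from $b$. So within $[t_m+\tau_r,t^\sharp]$, every tame E neuron fires at times $c_j+O(\xi)$ and at no others, where the $c_j$ are common to all of them:

$$
c_1=t_m+1+\ell+O(\rho),\qquad c_{j+1}=c_j+1+\tau_r .
$$

If $n>m$, then by (R2) some tame E neuron fires in $[t_n,t_n+\tau_E]$. With (R1), this gives $t_n=c_{n-m}+O(\tau_E)$. So in all cases

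$$
c:=c_{n-m+1}=t_n+1+\ell x_n+O(\rho).
$$

The implied constant here does not depend on $C_0$. We take $C_0$ to be this constant plus one.

If $t''\le t_n+3$, then (14) gives $t'<t^\sharp$. Hence $t'\ge c-O(\xi)$, and so $t''>c+\tau_E/30$. Thus $t^\sharp>c+\tau_E/30$ in every case, and all tame E neurons do fire at time $c+O(\xi)$. Set $t_{n+1}=t'$. No tame neuron fires in $\Gamma_n$, so (R1) and (R2) hold for beat $n+1$.

**Step 3: the right I neurons respond.** The record before $t_{n+1}$ can now be continued by ideal beats, so Lemma 5(c) applies at $t_{n+1}$. Rule 1 and Lemma 6(a) also apply to beat $n+1$. Indeed, about that beat their proofs use only (R2) and the first bound in (9), and that bound follows from $n^I(W_{n+1})\le1$.

Suppose first that $n+1$ is a marker. By Lemmas 5 and 6(a), a tame neuron that is calm on $\mathcal I_k$ fires at every marker after its first one. These neurons have mass at least $1-d^{-3}-\eta$, which gives (R3).

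Now suppose $n+1\equiv j\pmod d$ with $1\le j<d$. Then $m'=n+1-j(d+1)$ is a marker, and $t_{m'}>k-2d^2$. By Lemma 5 and Rule 1, the tame neurons that fire in $W_{n+1}$ are exactly those that fired in $W_{m'}$ and not in $W_{m'+d}$. They all fire by time $t_{n+1}+\omega$. We bound their mass.

- By Lemma 6(a), none of them is calm on $\mathcal I_k$. Hence $n^I(W_{n+1})\le d^{-3}+\eta\le d^{-2}$.
- If $x_{n+1}=0$, then $e_{m'}=1$ by (10). By Lemma 6(a) there are no such neurons, so $n^I(W_{n+1})\le\eta$.
- If $x_{n+1}=1$, then $e_{m'}=0$. A tame neuron that is slow at $k_{m'}$ is calm on $[k-20d^2,k_{m'}]$, so it fired in $W_{m'}$. By Lemma 6(b), it did not fire in $W_{m'+d}$. Such neurons have mass at least $2\theta-\eta\ge\theta$.

This proves (R3). ∎

*Proof of Theorem 1.* Take $C=\kappa+11$, so that $\eta N=d\cdot N/d^C$ and $N/d^C\ge d$. By Lemma 4 and a union bound, $\mathcal G_k$ holds for all $-2d^2\le k\le2e^{N/d^C}$ with probability at least $1-e^{-N/d^C}$. The beats $m\le0$ are ideal. By Proposition 7 and induction, all beats up to $e^{N/d^C}$ are correct. Conditions (R1) and (R2) then give the stated bounds. ∎

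## 4 Noise bounds the information that a network retains

The idea is that each neuron accumulates private noise before its next spike. The rest of the network does not feel this noise in the meantime, and it never depends on the labels of the neurons. The following lemma, proved in Appendix A2, bounds the information that survives. We write KL for relative entropy.

**Lemma 8.** *Let $\mathcal J$ be an interval, $\sigma_0>0$ and $\bar N\ge2$. There is a probability law $\mathsf R$ on finite multisets of reals with the following property. For all $n\le\bar N$ and $v_1,\dots,v_n\in\mathcal J$, and independent standard Gaussians $X_j$,*

$$
\mathrm{KL}\big(\operatorname{law}\{v_j+\sigma_0X_j\}_{j\le n}\,\big\|\,\mathsf R\big)\le C_1\,(1+|\mathcal J|/\sigma_0)\log^2\bar N,
$$

*where $C_1$ is absolute.*

To prove Theorem 2, put

$$
\bar N=N_E+N_I,\qquad \mathcal L=\log(\bar N\Lambda),\qquad \chi=(\bar N\Lambda)^{-10},\qquad \lambda_Q=60\alpha_Q/\varepsilon .
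$$

Then $\lambda_Q\tau_r\le1/4$ and $s\le1$. Refractoriness gives $H^R\le4\Lambda$. We may assume that $\Lambda$ is large in terms of $\varepsilon$, since this changes only $C_\varepsilon$. Fix a preparation in the class.

### 4.1 Choosing a time at which to cut

Let $U$ be uniform on $[0,T/2]$ and independent of the network. Put $F_Q(t)=\int_0^t(\mu_Q+ag^{QE})$.

**The drive just after $U$ is moderate.** By the rising sun lemma, the set of $u$ with $F_Q(t)-F_Q(u)>\lambda_Q(t-u)$ for some $t\in(u,T]$ has measure at most $F_Q(T)/\lambda_Q$. By (5), except with probability $\varepsilon/15$,

$$
F_Q(t)-F_Q(U)\le\lambda_Q(t-U)\qquad\text{for }U\le t\le T,\ Q=E,I. \tag{16}
$$

**No voltage is extreme.** Apply Itô's formula to $\frac12(V-1+2\chi)_+^2$ on $[0,T/2]$. Near threshold the drift is $O(\Lambda^2)$. There are at most $1+T/\tau_r$ spikes, and each lowers this function by $2\chi^2$. Therefore

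$$
\tfrac12\sigma_Q^2\,\mathbb E\int_0^{T/2}\mathbf 1\{V_t>1-2\chi\}\,dt\le2\chi^2(2+T/\tau_r)+O(\chi\Lambda^2T).
$$

Since $T\ge1/\Lambda$ and $\sigma_Q^2\ge\Lambda^{-2}$, we get $\mathbb P(V_U>1-2\chi)=O(\chi\Lambda^4)$. Combining this with (3), except with probability $O(1/\Lambda)$, every neuron in flight at $U$ satisfies

$$
2\chi\le1-V_U\le4\mathcal L. \tag{17}
$$

### 4.2 Grouping the neurons

For $y>0$, put $\hat y=\min(y,1)$ and

$$
h_Q(y)=\min\Big\{\frac{\hat y}{8\lambda_Q},\ \frac{\hat y^2}{64\mathcal L\sigma_Q^2}\Big\}.
$$

We divide each population into groups. A group has a voltage interval $\mathcal J$, a start time $u$ and a duration $h$. Its *release time* is $u+h$.

- For each power of two $y\in[\chi,4\mathcal L]$, there is a group with $\mathcal J=[1-2y,1-y]$, $u=U$ and $h=h_Q(y)$. A neuron in flight at $U$ joins the group whose interval is nearest to its voltage.
- For $h=h_Q(1)$ and $1\le i\le\lceil\tau_r/h\rceil$, there is a group with $\mathcal J=[-2,1]$ and $u=U+ih$. It contains the neurons that are refractory at $U$ and restart in $(u-h,u]$. For these groups we set $\hat y=1$.

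The data $(\mathcal J,u-U,h)$ do not depend on the preparation. All release times are at most $U+1/(2\lambda_Q)<T$.

Let $\mathcal E$ be the event that every neuron has its voltage in $\mathcal J$ at its start time, and does not fire between $U$ and its release time. We claim that

$$
\mathbb P(\mathcal E^c)\le\varepsilon/15+O(1/\Lambda). \tag{18}
$$

Assume (16) and (17). To fire, a neuron must cross $[1-\hat y,1]$, where leak and inhibition push it down. By (16), the drive supplies at most $\hat y/2$ before its release. So $M$ must oscillate by at least $\hat y/2$ on a specified interval of length at most $2h$.

Such an oscillation has probability at most $2\exp(-\hat y^2/(64\sigma_Q^2h))\le2/(\bar N\Lambda)$. Without it, a restarted neuron also stays above $b-1/2>-2$. A union bound proves (18).

Since $\lambda_Q/\sigma_Q^2\le60/(\varepsilon s)$, a group of the first kind satisfies

$$
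\frac{|\mathcal J|}{\sigma_Q\sqrt h}=O_\varepsilon\Big(\max(\sqrt y,y)\,s^{-1/2}+\max(1,y)\sqrt{\mathcal L}\Big).
$$

There are $O(\mathcal L)$ groups of the second kind, because $\sigma_Q^2\le\alpha_Q$. Each obeys the same bound with $y=1$. Summing,

$$
\sum_{\text{groups}}\Big(1+\frac{|\mathcal J|}{\sigma_Q\sqrt h}\Big)=O_\varepsilon\big(s^{-1/2}\mathcal L^{3/2}\big). \tag{19}
$$

### 4.3 A simulator for the network

We make two modifications to the network.

**Rounding.** Round $H^E(U)$ and $H^I(U)$ down to multiples of $\chi$. Along given voltage paths, this changes each drift by $O(\Lambda\chi(1+|V|)e^{-(t-U)/\Lambda})$. By (3), $\mathbb EV_t^2=O(1)$. Girsanov's theorem then bounds the relative entropy between the two laws of voltage paths by $O(\bar N\Lambda^5\chi^2)$. By Pinsker's inequality, their total variation distance is $O(1/\Lambda)$. In particular, (18) also holds for the rounded network.

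**Muting.** In the rounded network, disable the threshold of each neuron from $U$ until its release time. At its start time, project its voltage onto $\mathcal J$. On $\mathcal E$, this changes nothing.

Let $P$ be the true output law and $\tilde P$ the output law of the modified network. Then $\|P-\tilde P\|_{TV}\le\varepsilon/3$.

In the modified network, the conductances up to the release of a group do not depend on that group's noise after $U$. Let $v_j\in\mathcal J$ be its voltages at the start time. By linearity of (1), its voltages at release are

$$
p\,v_j+q+\sqrt\nu\,X_j .
$$

Here $p,q,\nu$ are functions of the conductance path. Given that path and the $v_j$, the $X_j$ are independent standard Gaussians. In the notation of (2), $p=p_u$ and

$$
\nu=\sigma_Q^2\int_u^{u+h}p_r^2\,dr\ge p^2\sigma_Q^2h .
$$

So the released voltages can be generated from the multiset

$$
\mathcal Y=\{v_j+\sigma_Q\sqrt h\,X'_j\},
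$$

with independent standard Gaussians $X_j'$. One applies the map $v\mapsto pv+q$ and adds fresh Gaussian noise of variance $\nu-p^2\sigma_Q^2h$.

A simulator that does not know the preparation can therefore sample $\tilde P$. It receives $U$ and the two rounded values of $H^R(U)$. At each release time it receives the multiset $\mathcal Y$ of that group. It evolves the released neurons with fresh noise.

Now run the same simulator on reference inputs. Keep the law of $U$, draw the rounded values uniformly from their grid, and draw each $\mathcal Y$ independently from the law in Lemma 8. Call the resulting output law $\mathsf R^*$. It does not depend on the preparation.

Given the simulator's past, the true law of each $\mathcal Y$ is a mixture of laws covered by Lemma 8. The rounded values cost relative entropy $O(\mathcal L)$. Convexity, the chain rule, data processing and (19) give

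$$
\mathrm{KL}(\tilde P\,\|\,\mathsf R^*)\le\mathcal K,\qquad \mathcal K=O_\varepsilon\big(s^{-1/2}\mathcal L^{7/2}\big). \tag{20}
$$

### 4.4 Completing the proofs

*Proof of Theorem 2.* We use rejection sampling, as in [20]. Put $\psi=d\tilde P/d\mathsf R^*$ and $\Psi=\exp(3(\mathcal K+1)/\varepsilon)$. By (20), $\int(\log\psi)_+\,d\tilde P\le\mathcal K+1$. Hence $\tilde P(\psi>\Psi)\le\varepsilon/3$.

Let the list consist of $\lceil6\Psi/\varepsilon\rceil$ independent samples from $\mathsf R^*$. Accept each entry with probability $\psi\mathbf 1\{\psi\le\Psi\}/\Psi$. Select the first accepted entry, or any entry if none is accepted.

The probability that none is accepted is at most $e^{-3/\varepsilon}\le\varepsilon/3$. An accepted entry has law $\tilde P(\,\cdot\mid\psi\le\Psi)$. The total error is at most $\varepsilon$, and the number of bits is $O_\varepsilon(\mathcal K+1)$. ∎

*Proof of Corollary 3.* We first check the hypotheses of Theorem 2. Since $J^{EE}=0$, we can take $\alpha_E=\mu_E$. Theorem 1 and refractoriness give $\mathbb E\,n^E[0,T]\le5T$, so $\mathbb E\int_0^TH^E\le7T$. Thus (5) holds with $\alpha_I=1500\mu_I$. For large $d$ we have $\alpha_QT\ge1$, $\alpha_Q\tau_r\le\varepsilon/240$ and $s=s_E$. Taking $\Lambda=d^C\le N$ gives the upper bound.

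The map $w\mapsto(x_n)$ is injective, and $(x_n)$ has period dividing $d^2$. So there are $K\ge2^{d/2}/d^2$ admissible words whose beat sequences are not shifts of one another. On the event of Theorem 1, the first $d^2$ complete burst intervals after $T$ identify which of these words was prepared.

Consider a reduction with $\beta$ bits. For each of the $K$ words, its list contains an entry that decodes to that word with probability at least $1-e^{-d}-\varepsilon\ge1/2$. Taking expectations gives $2^\beta\ge K/2$. Hence

$$
\beta\ge d/2-2\log_2d-1\ge d/3 .
$$

Finally, $d=s^{-1/2}L^{-8}$ and $L\le\log(1/s)$. This argument applies to both kinds of input. ∎

## 5 Comparison with previous work

### 5.1 Comparison with population methods

The methods of [1, 3–6] propose particular reduced equations. Corollary 3 constrains every reduction whose initial state has finite precision. Suppose a model has $m$ variables, each initialized to one of $N^{O(1)}$ values, as is the case for neuron counts. If it identifies the rhythms of Theorem 1, the same counting argument gives

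$$
m\ge\frac{c\,s^{-1/2}}{\log^8(1/s)\,\log N}.
$$

Taking $N$ polynomial in $1/s$ shows that no fixed number of such variables describes all homogeneous E/I pairs. The standard parameters of [1] have an external kick equal to $1/100$ of the threshold, so their 5–20 bins are of the order of $s^{-1/2}$. Our bounds are asymptotic, and this agreement is only suggestive.

### 5.2 Comparison with cluster states and rhythmic memories

Large families of cluster states in globally coupled systems go back to Kaneko [7] and, for neurons, to Golomb and Rinzel [8]. Friedrich and Kinzel [9] studied homogeneous integrate-and-fire networks with unreliable, delayed inhibition. They found clusters of equal size that exchange neurons, and long-lived states with fewer clusters. Shibata, Chawanya and Kaneko [10] observed numerically that noise lowers the dimension of collective motion in coupled maps. Periodic solutions of noisy spiking mean-field equations were obtained rigorously in [11].

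Theorem 1 counts rhythms that are visible in the unlabelled population record, and their lifetimes diverge with $N$ at a fixed noise level. We know of no earlier proof that the number of such rhythms can be exponential in a power of the inverse noise, nor of a matching upper bound.

Storing spike patterns in a delayed loop was proposed in [12], and storing items in successive gamma cycles in [13]. Our construction borrows this picture. It has no transmission delay, and the delay line is the voltage distribution of the I population. Exponential capacity is also known for networks with structured connectivity [14], whereas here there are only three nonzero couplings.

### 5.3 Comparison with permutation channels

Adding noise and then forgetting labels is the noisy permutation channel of Makur [15]. Tang and Polyanskiy [16] determined its capacity for strictly positive channels on finite alphabets. Lemma 8 is a Gaussian version of their argument, which compares with independent samples and then covers the possible marginals. Han and Niles-Weed [17] give sharper comparisons with independent samples.

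The new step in Theorem 2 is to show that the future of a recurrent threshold network depends on its past, up to small error, only through a few such channels.

## 6 Discussion

**Effectiveness of coarse-graining.** Theorem 2 supports the premise of [1]. Under its hypotheses, the information carried into the future grows only polylogarithmically with network size, however sensitive or synchronous the dynamics are. Theorem 1 shows that this information can still be large when the noise is weak, and that homogeneity alone does not make the dynamics simple.

**Limitations.** The network of Theorem 1 is not fitted to physiology. Its two membrane time constants differ by a factor of order $d$, its parameters are tuned, and $J^{EI}$ is polynomially large. The constant $C$ is very large, and we have not optimized it or the logarithms. The lower bound concerns finite-precision descriptions and says nothing about variables stored as exact real numbers.

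Theorem 2 is proved only for diffusive input and all-to-all coupling. It bounds information using shared randomness and does not construct a system of differential equations.

**Open questions.** It remains to decide whether the upper bound holds for Poisson input or random synaptic failure. Another question is whether an explicit scheme such as the dsODE attains it with about $s^{-1/2}$ bins.

## Appendix

### A1 Proof of Lemma 4

For both kinds of input, Bernstein's maximal inequality gives

$$
\mathbb P\Big(\sup_{0\le t\le h}|M_{u+t}-M_u|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2(\sigma_Q^2h+s_Qy/3)}\Big). \tag{21}
$$

To bound all increments over lengths at most $h$ by $y$, we cover the time range by overlapping intervals of length $2h$ and apply (21) at level $y/2$.

**Tameness.** We have $\sigma_E^2=O(\xi^2/L^2)$, $d\sigma_I^2=O(\zeta^2/L^2)$, and $\sigma_I^2+s_I\xi=O(\rho^2/d)$. Apply (21), and apply (3) at integer times with $y=1/4$. A neuron then fails to be tame with probability at most $O(d^2)e^{-cL^2}$. This is smaller than any fixed power of $1/d$.

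**Calmness.** We have $4d\sigma_I^2=aD\rho^2/50<0.023\rho^2$ and $z^2=\rho^2L$. So (21), with $h=4d$ and $y=z/2$, gives the bound $2d^{-5}$. An I neuron fails to be calm on $\mathcal I_k$ with probability $O(d^{-4})$.

**Slowness.** Divide $[k,k+T_d]$ into $q=\lceil L\rceil$ equal pieces. On each piece, require that the increment of $M$ be at most $-8z/q$ and its oscillation at most $z$. These requirements imply (7).

The standard deviation of the increment is of order $\rho/\sqrt L$, and so is $8z/q$. In the Poisson case, the expected number of kicks per piece tends to infinity. By the central limit theorem, the increment condition has probability bounded below. The oscillation condition fails with probability $O(d^{-5})$.

The pieces are independent, so (7) has probability at least $c^{\,q}$ for an absolute $c>0$. Choose $\kappa\ge2$ with $c^{\,q}\ge8d^{-\kappa}$. Calmness before $k$ is independent of (7) and has probability at least $1/2$. So a neuron is slow with probability at least $4\theta$.

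**Counting.** Let $S$ be binomial with parameters $n$ and $p$. Chernoff's bounds give $\mathbb P(S\ge yn)\le e^{-yn}$ for $y\ge e^2p$, and $\mathbb P(S\le pn/2)\le e^{-pn/8}$. Each of the four counts in $\mathcal G_k$ therefore fails with probability at most $e^{-\eta N}$. ∎

### A2 Proof of Lemma 8

Split $\mathcal J$ into at most $1+|\mathcal J|/\sigma_0$ pieces of length at most $\sigma_0$. Revealing the multiset of each piece separately can only increase relative entropy. After rescaling, it suffices to treat $\mathcal J=[0,1]$ and $\sigma_0=1$.

Let $\phi_v$ be the Gaussian density with mean $v$ and variance one. Put $f=n^{-1}\sum_j\phi_{v_j}$. Let $P$ be the law of the noisy points listed in uniformly random order.

**Comparison with independent samples.** We argue as in [18]. Given the first $i$ indices drawn, the next point has density $f_i$, the average of the remaining $n-i$ densities. Sampling without replacement does not increase the variance of a sample mean. Hence

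$$
\mathbb E\int\frac{(f_i-f)^2}{f}\le\frac1{n-i}\int\frac{\sum_j\phi_{v_j}^2}{\sum_j\phi_{v_j}}\le\frac1{n-i}\int\max_{v\in[0,1]}\phi_v\le\frac2{n-i}.
$$

Relative entropy is at most the chi-square divergence. The chain rule and convexity then give $\mathrm{KL}(P\|f^{\otimes n})\le2(1+\log n)$.

**Covering the mixtures.** We use moment matching as in [19]. Let $q=\lceil\log_2\bar N\rceil$. Classify the probability measures on $[0,1]$ by their first $q$ moments, each to precision $1/\bar N$. Choose one representative from each of the at most $(\bar N+1)^q$ classes.

Let $\pi$ represent the empirical measure of the $v_j$. Let $c$ be the mean of $\pi$, and put $g=\int\phi_v\,\pi(dv)$. Jensen's inequality gives $g\ge e^{-1/2}\phi_c$.

Let $\Delta_k$ be the difference between the $k$-th moments about $c$ of the empirical measure and of $\pi$. Then $|\Delta_k|\le2^k/\bar N$ for $k\le q$, and $|\Delta_k|\le2$ for all $k$. Expanding in Hermite polynomials,

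$$
\mathrm{KL}(f\|g)\le e^{1/2}\int\frac{(f-g)^2}{\phi_c}=e^{1/2}\sum_{k\ge1}\frac{\Delta_k^2}{k!}=O(1/\bar N).
$$

Every marginal of $P$ is $f$, so

$$
\mathrm{KL}(P\|g^{\otimes n})=\mathrm{KL}(P\|f^{\otimes n})+n\,\mathrm{KL}(f\|g)=O(\log\bar N).
$$

Define $\mathsf R$ by choosing $n\in\{0,\dots,\bar N\}$ and a representative uniformly, and then drawing $n$ independent points from the corresponding $g$. The two choices add at most $(q+1)\log(\bar N+1)=O(\log^2\bar N)$ to the relative entropy. ∎

## References

1. J. Chang, Z. Li, Z. Wang, L. Tao, Z.-C. Xiao. Minimizing information loss reduces spiking neuronal networks to differential equations. arXiv:2411.14801.
2. T. Wu, Y. Cai, R. Zhang, Z. Wang, L. Tao, Z.-C. Xiao. Multi-band oscillations emerge from a simple spiking network. arXiv:2206.14942.
3. H. R. Wilson, J. D. Cowan. Excitatory and inhibitory interactions in localized populations of model neurons. *Biophys. J.* 12 (1972).
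4. N. Brunel. Dynamics of sparsely connected networks of excitatory and inhibitory spiking neurons. *J. Comput. Neurosci.* 8 (2000).
5. E. Montbrió, D. Pazó, A. Roxin. Macroscopic description for networks of spiking neurons. *Phys. Rev. X* 5 (2015).
6. T. Schwalger, M. Deger, W. Gerstner. Towards a theory of cortical columns: from spiking neurons to interacting neural populations of finite size. *PLoS Comput. Biol.* 13 (2017).
7. K. Kaneko. Clustering, coding, switching, hierarchical ordering, and control in a network of chaotic elements. *Physica D* 41 (1990).
8. D. Golomb, J. Rinzel. Clustering in globally coupled inhibitory neurons. *Physica D* 72 (1994).
9. J. Friedrich, W. Kinzel. Dynamics of recurrent neural networks with delayed unreliable synapses: metastable clustering. *J. Comput. Neurosci.* 27 (2009).
10. T. Shibata, T. Chawanya, K. Kaneko. Noiseless collective motion out of noisy chaos. *Phys. Rev. Lett.* 82 (1999).
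11. Q. Cormier, E. Tanré, R. Veltz. Hopf bifurcation in a mean-field model of spiking neurons. *Electron. J. Probab.* 26 (2021).
12. J. Foss, A. Longtin, B. Mensour, J. Milton. Multistability and delayed recurrent loops. *Phys. Rev. Lett.* 76 (1996).
13. J. E. Lisman, M. A. P. Idiart. Storage of 7±2 short-term memories in oscillatory subcycles. *Science* 267 (1995).
14. R. Chaudhuri, I. Fiete. Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019.
15. A. Makur. Coding theorems for noisy permutation channels. *IEEE Trans. Inform. Theory* 66 (2020).
16. J. Tang, Y. Polyanskiy. Capacity of noisy permutation channels. arXiv:2111.00559.
17. Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
18. A. J. Stam. Distance between sampling with and without replacement. *Statist. Neerlandica* 32 (1978).
19. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48 (2020).
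20. P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56 (2010).
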